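# Shifted BFGS Interior-Point Methods Have Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When second derivatives are unavailable, interior-point methods replace the Hessian of the Lagrangian by a BFGS matrix $B$ and compute their steps from shifted systems $(B+G)d=-g$. We prove that the textbook method of this kind, with Powell's damping and Armijo backtracking, has polynomial iteration complexity on every bounded convex program whose barrier function is self-concordant. The accuracy and the initial matrix enter only through logarithms, and the Hessian of the Lagrangian may be singular. For quadratic programs with $n$ variables and $m$ constraints the bound is $\widetilde O(n+\sqrt m)$. For these problems a restarted limited-memory method is also polynomial, with memory nearly linear in the rank of the Hessian.

## 1. Introduction

This paper bounds the number of shifted BFGS systems
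$$(B_k+G_k)d=-g_k \tag{1}$$
that an interior-point method must solve. Here $B_k$ is a BFGS matrix and $G_k$ is a known positive-semidefinite matrix.

Such systems arise from the convex program
$$\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le 0\ \ (i=1,\dots,m),\quad x\in\overline{\mathcal C}, \tag{2}$$
where $\mathcal C\subseteq\mathbb R^n$ is an open convex set with a known $\vartheta$-self-concordant barrier $\phi$. We allow $\mathcal C=\mathbb R^n$ with $\phi=0$ and $\vartheta=0$, and we write $\nu=m+\vartheta$. The Newton matrix for (2) is the Hessian of the Lagrangian plus a term $G$ that involves only $\phi$ and the constraint gradients. Replacing the first part by a BFGS matrix gives (1). This is standard practice [12, Ch. 19]. Erway, Jain and Marcia [4] showed how to solve (1) cheaply when $B_k$ has limited memory and $G_k$ is structured.

With exact Hessians, the number of systems is polynomial whenever the barrier function is self-concordant [11]. To our knowledge, no such bound was known for (1), even for quadratic programs. Armand, Gilbert and Jan-Jégou [1] proved convergence of a BFGS interior-point method under strong convexity, without a complexity bound. The polynomial methods of [6] and [18] apply quasi-Newton corrections to freshly computed Newton matrices.

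For unconstrained problems, BFGS has been analyzed on self-concordant functions in [5, 8]. The global bounds of [7, 8, 15] use potentials of the trace–determinant type introduced by Byrd and Nocedal [2]. They grow linearly with the factor by which the initial matrix overestimates the curvature, and this factor can be exponential in the size of the input. Logarithmic dependence was found by Powell [14] for two-dimensional quadratics and by Rodomanov and Nesterov [16] near a minimizer.

System (1) presents two further difficulties. The step is no longer $-B_k^{-1}g_k$. Moreover, the matrix that $B_k$ approximates can be singular, with a null space that moves.

We prove that the BFGS method is polynomial under the same hypothesis as Newton's method (Theorem 2). Let $L$ be the logarithmic size parameter defined in (9), and suppose that the barrier parameter is divided by $1+\theta$ after each subproblem. From a nearly central starting point, the number of iterations has the following order.

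| Problem class | $\theta=1$ | $\theta=\nu^{-1/2}$ |
|---|---|---|
| Any self-concordant barrier function | $(n^2\nu+L)L$ | $\sqrt\nu\,(n+L)L$ |
| Entropy-type objectives on polytopes | $(n\nu+L)L$ | $\sqrt\nu\,(\sqrt n+L)L$ |
| Quadratic objective, affine $f_i$, any $\mathcal C$ | $(n+\nu+L)L$ | $(n+\sqrt\nu L)L$ |

The first class includes all convex quadratically constrained quadratic programs with bounded, strictly feasible sets.

The proof measures the decrease of the barrier function that is available in the directions that $B_k$ does not overestimate. This quantity can grow only when the update removes an overestimate. Combined with a determinant potential, it yields a function that falls by a constant at every iteration.

Section 2 reviews the damped BFGS update, and Section 3 describes the interior-point method. The complexity bound is proved in Section 4. Section 5 treats structured problems and limited memory, and Section 6 concludes. Arithmetic is exact throughout, and $\|\cdot\|$ is the two-norm.

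## 2. Damped BFGS matrices

This section collects the properties of the update that the analysis uses.

Let $B\succ0$, $s\ne0$, and $y=Hs$ with $H\succeq0$. Fix $\tau\in(0,1/5]$; the usual value is $1/5$. Powell's damped update [13] is
$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{\bar y\bar y^T}{s^T\bar y},\qquad \bar y=\zeta y+(1-\zeta)Bs, \tag{3}$$
where $\zeta$ is the largest number in $[0,1]$ with $s^T\bar y\ge\tau s^TBs$. The matrix $B^+$ is positive definite. Put
$$b=\frac{Bs}{\sqrt{s^TBs}},\qquad h=\frac{y}{\sqrt{s^Ty}},\qquad t=\max\Big\{\tau,\frac{s^Ty}{s^TBs}\Big\}.$$
If $s^Ty=0$, then $y=0$ and we set $h=0$.

**Lemma 1.** *We have $hh^T\preceq H$, $\det B^+=t\det B$, and*
$$B-bb^T\preceq B^+\preceq B-\tfrac45bb^T+hh^T. \tag{4}$$

*Proof.* The first claim is the Cauchy–Schwarz inequality. The second is the classical identity $\det B^+/\det B=s^T\bar y/s^TBs$. The lower bound in (4) is immediate.

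For the upper bound, note that $\bar y=\bar Hs$ with $\bar H=\zeta hh^T+(1-\zeta)bb^T$. Hence $\bar y\bar y^T/s^T\bar y\preceq\bar H$. Finally, $s^Ty\ge0$ implies $\zeta\ge1-\tau\ge4/5$. ∎

For positive-definite $A$ and $A'$, let $\operatorname{dist}(A,A')$ be the infimum of $\int\|X^{-1/2}\dot XX^{-1/2}\|_{\rm tr}$ over positive-definite curves $X$ joining them, where $\|\cdot\|_{\rm tr}$ is the trace norm. Diagonalizing $A$ and $A'$ by a congruence gives
$$\operatorname{dist}(A,A')\le\sum_i|\log\lambda_i(A^{-1}A')|. \tag{5}$$
For a parameter $\Lambda\ge1$ we use the log-determinant divergence of Chebbi and Moakher [3], scaled as
$$\Psi(B,A)=\log\det\frac{B+\Lambda A}{1+\Lambda}-\frac{\log\det B+\Lambda\log\det A}{1+\Lambda}.$$

**Lemma 2.** *We have $0\le\Psi(B,A)\le\operatorname{dist}(B,A)$ and $|\Psi(B,A)-\Psi(B,A')|\le\operatorname{dist}(A,A')$. If $\beta=b^T(B^++\Lambda A)^{-1}b$, then*
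$$\Psi(B,A)-\Psi(B^+,A)\ge\log\big(1+\tfrac45\beta\big)-\log\Big(1+\frac{h^TA^{-1}h}{\Lambda}\Big)+\frac{\log t}{1+\Lambda}. \tag{6}$$

*Proof.* Concavity of $\log\det$ gives $\Psi\ge0$. The derivative of $\Psi$ with respect to $A$ is $\operatorname{tr}(ZA^{-1/2}\dot AA^{-1/2})$, where
$$Z=\Lambda A^{1/2}(B+\Lambda A)^{-1}A^{1/2}-\tfrac{\Lambda}{1+\Lambda}I.$$
Since $\|Z\|\le1$ and $\Psi(B,B)=0$, both distance bounds follow.

By (4), $B^++\Lambda A+\frac45bb^T\preceq B+\Lambda A+hh^T$. Taking determinants gives
$$\det(B^++\Lambda A)\big(1+\tfrac45\beta\big)\le\det(B+\Lambda A)\big(1+h^TA^{-1}h/\Lambda\big).$$
Together with $\det B^+=t\det B$, this is (6). ∎

The number $1/(1+\beta)$ is the Sherman–Morrison denominator for removing $bb^T$ from the shifted matrix $B^++bb^T+\Lambda A$. Denominators of this type are bounded away from zero in [4] to avoid cancellation. In (6), a small denominator records progress by the update.

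## 3. Shifted BFGS interior-point methods

Let $w_i=-f_i$, and let $\Omega=\{x\in\mathcal C: w_i(x)>0\text{ for all }i\}$. The functions $f_1,\dots,f_m$ are convex and $C^3$ on $\mathcal C$, and $f_0$ is convex and $C^3$ on $\Omega$. Put $f^*=\inf_\Omega f_0$ and
$$p=\phi-\sum_i\log w_i,\qquad F_\mu=f_0/\mu+p,\qquad \mathcal L(x,\lambda)=f_0(x)+\sum_i\lambda_if_i(x).$$
We make two assumptions.

- **(A1)** For $0<\mu\le\mu_0$, the function $F_\mu$ is self-concordant: $|D^3F_\mu[v,v,v]|\le2(D^2F_\mu[v,v])^{3/2}$.
- **(A2)** The set $\Omega$ has diameter at most $D$ and contains a ball of radius $r$ on which $f_0\le f^*+\mu_0$.

Fix $\eta\in(0,1/2]$, $\kappa\ge1$ and $\theta\in[\nu^{-1/2},10]$. A multiplier $\lambda$ is *admissible at $x$* if $\mu/\kappa\le\lambda_iw_i(x)\le\kappa\mu$ for all $i$. The primal method takes $\lambda_i=\mu/w_i$. A primal-dual method may use any multiplier estimate, projected onto this range as in [17].

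**Algorithm 3.1: Shifted BFGS interior-point method.** Given $x_0\in\Omega$, $B_0\succ0$ and $\epsilon>0$, set $(x,B,\mu)\leftarrow(x_0,B_0,\mu_0)$.

1. While $\|\nabla F_\mu(x)\|>1/D$:
   - Choose $\lambda$ admissible at $x$, and set $G\leftarrow\mu\nabla^2\phi+\sum_i(\lambda_i/w_i)\nabla f_i\nabla f_i^T$.
   - Solve $(B+G)d=-\mu\nabla F_\mu(x)$.
   - Take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that $x^+=x+\alpha d\in\Omega$ and $F_\mu(x^+)\le F_\mu(x)+\eta\alpha\nabla F_\mu(x)^Td$.
   - Choose $\lambda^+$ admissible at $x^+$ or at $x$. Set $s\leftarrow x^+-x$ and $y\leftarrow\nabla_x\mathcal L(x^+,\lambda^+)-\nabla_x\mathcal L(x,\lambda^+)$.
   - Update $B$ by (3), and set $x\leftarrow x^+$.
2. If $(\nu+1)\mu\le\epsilon$, return $x$. Otherwise set $\mu\leftarrow\mu/(1+\theta)$ and go to Step 1.

An *iteration* is one pass through the loop. It requires one shifted solve and one new evaluation of the gradients. A *phase* consists of the iterations with a given value of $\mu$.

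Below, $C$ and $c$ denote positive constants that depend only on $\eta$ and $\kappa$, unless stated otherwise. We write $F=F_\mu$ and $\|v\|_x^2=v^T\nabla^2F(x)v$. The minimizer of $F$ is $x_\mu$, and
$$W_\mu(x)=\mu\nabla^2F(x)=\nabla^2f_0+\sum_i\frac{\mu}{w_i}\nabla^2f_i+\sum_i\frac{\mu}{w_i^2}\nabla f_i\nabla f_i^T+\mu\nabla^2\phi. \tag{7}$$
The *length* of a curve is $\int\|\dot x\|_x$. We use the following standard properties of self-concordant functions [10, §4.1].

- **(S1)** If $x+v\in\Omega$, then
$$F(x+v)\ge F(x)+\nabla F(x)^Tv+\|v\|_x-\log(1+\|v\|_x),$$
and $(\nabla F(x+v)-\nabla F(x))^Tv\ge\|v\|_x^2/(1+\|v\|_x)$.
- **(S2)** If $\|v\|_x<1$, then $x+v\in\Omega$. In particular, $\nabla^2F\succeq D^{-2}I$. If $\|v\|_x\le\frac12$, then
$$F(x+v)\le F(x)+\nabla F(x)^Tv+\|v\|_x^2,$$
and $(\nabla F(x+v)-\nabla F(x))^Tv\le2\|v\|_x^2$.
- **(S3)** Along a curve of length $\sigma$, the Hessian changes by a factor of at most $e^{2\sigma}$ in the semidefinite order. By (7), each $w_i$ changes by a factor of at most $e^\sigma$.

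We also need the following property.

- **(S4)** If $F$ varies by at most $a$ on a segment, then the segment has length at most $C(\sqrt a+a)$.

To prove (S4), move from the minimizer on the segment toward either endpoint. The slope $q=F'/\sqrt{F''}\ge0$ with respect to length satisfies $dq/d\sigma\ge1-q$, by self-concordance. Hence $F$ rises by at least $\sigma-1+e^{-\sigma}$ over length $\sigma$.

The properties of a $\vartheta$-barrier [10, §4.2] and convexity of the $f_i$ give, for $x,z\in\Omega$ and $0\le\xi<1$,
$$|\nabla p(x)^Tv|\le\sqrt\nu\,\|v\|_x,\qquad \nabla p(x)^T(z-x)\le\nu,\qquad p(x+\xi(z-x))\le p(x)-\nu\log(1-\xi). \tag{8}$$
The third inequality follows by integrating the second.

Our bounds involve $E_0=F_{\mu_0}(x_0)-\min F_{\mu_0}$ and
$$E=1+E_0+\theta^2\nu,\qquad L=\log\Big(2+n+\nu+\frac{\mu_0}{\epsilon}+\frac Dr+\frac{D^2\|B_0\|}{\mu_0}+\frac{\mu_0\|B_0^{-1}\|}{D^2}\Big). \tag{9}$$
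If $x_0$ is the center of the ball in (A2), then (8) gives $E_0\le1+\nu\log(1+D/r)$. The number of phases is $J\le CL/\theta$, and every phase has $\mu\ge e^{-CL}\mu_0$.

**Lemma 3.** *The following statements hold.*

*(a) The returned point satisfies $f_0(x)\le f^*+\epsilon$.*

*(b) Each phase starts with $F(x)-F(x_\mu)\le CE$.*

*(c) The eigenvalues of $W_\mu(x_\mu)$ are within a factor $e^{CL}$ of $\mu_0/D^2$. At each iterate of the phase, $W_\mu(x)$ is within a factor $e^{CE}$ of $W_\mu(x_\mu)$.*

*Proof.* (a) For $z\in\Omega$, the stopping test and (8) give
$$f_0(x)-f_0(z)\le\mu\nabla F(x)^T(x-z)+\mu\nabla p(x)^T(z-x)\le\mu(1+\nu).$$

(b) A phase ends at a point $x$ with $F(x)-F(x_\mu)\le1$. By (S4) and (8), $|p(x)-p(x_\mu)|\le C\sqrt\nu$. Differentiating $\nabla f_0+\mu\nabla p=0$ shows that
$$\Big|\frac{d\,p(x_\mu)}{d\log\mu}\Big|=\nabla p^T(\nabla^2F)^{-1}\nabla p\le\nu.$$
For $\mu'=\mu/(1+\theta)$ we have $F_{\mu'}=(1+\theta)F_\mu-\theta p$. Therefore
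$$F_{\mu'}(x)-F_{\mu'}(x_{\mu'})\le1+\theta+\theta(C\sqrt\nu+\theta\nu)\le CE.$$

(c) The lower bound comes from (S2). For the upper bound, let $z$ lie in the ball of (A2) and put $\xi=1/(2\nu+\mu_0/\mu)$. By convexity and (8),
$$F(x_\mu+\xi(z-x_\mu))\le F(x_\mu)+1.$$
Then (S1) gives $\xi\|z-x_\mu\|_{x_\mu}\le C$ for every such $z$, so $\|\nabla^2F(x_\mu)\|\le C/(\xi r)^2$. The last claim follows from (b), (S4) and (S3). ∎

For a single iteration, let $\sigma$ be the length of the segment $[x,x^+]$, and put
$$\Delta=F(x)-F(x^+),\qquad \delta^2=-\nabla F(x)^Td=\frac{d^T(B+G)d}{\mu},\qquad H=\int_0^1\nabla_{xx}^2\mathcal L(x+\xi s,\lambda^+)\,d\xi.$$
Then $y=Hs$, $H\succeq0$ and $\Delta\ge\eta\alpha\delta^2$.

**Lemma 4.** *Every iteration satisfies the following bounds.*

*(a) $\sigma\le C(\sqrt\Delta+\Delta)$.*

*(b) $G\preceq\kappa W_\mu(x)$ and $H\preceq\kappa e^{3\sigma}W_\mu(x^+)$.*

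*(c) $\log(1/\alpha)\le C(1+\Delta)+\log\max\{1,t\}$.*

*Proof.* On the segment, $F$ lies between $F(x)-\alpha\delta^2$ and $F(x)$, so (S4) gives (a). Part (b) follows from (7), admissibility and (S3).

For (c), we first show that
$$\mu\min\{1,\|s\|_x^2\}\le Ce^\sigma(s^Ty+s^TGs). \tag{10}$$
Let $v=\xi s$ with $0<\xi\le1$ and $\|v\|_x=\min\{\|s\|_x,\frac12\}$. For $0\le i\le m$, put
$$a_i=\nabla f_i(x)^Tv,\qquad e_i=(\nabla f_i(x+v)-\nabla f_i(x))^Tv\ge0.$$
Write $w_i=w_i(x)$ and $w_i'=w_i(x+v)$. By (S1),
$$\tfrac23\|v\|_x^2\le\frac{e_0}{\mu}+\sum_{i\ge1}\Big(\frac{e_i}{w_i'}+\frac{(w_i-w_i')a_i}{w_iw_i'}\Big)+(\nabla\phi(x+v)-\nabla\phi(x))^Tv.$$

Concavity of $w_i$ and (S2) give $w_i'\ge w_i/2$. Also, $|a_i|\le w_i/2$ by (7), and $a_i\le w_i-w_i'\le a_i+e_i$ by convexity. The $i$th summand is therefore at most $3e_i/w_i+2a_i^2/w_i^2$. By (S2) applied to $\phi$, the last term is at most $2v^T\nabla^2\phi(x)v$. Hence
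$$\mu\|v\|_x^2\le C\Big(e_0+\sum_{i\ge1}\frac{\mu e_i}{w_i}+s^TGs\Big).$$
Replacing $v$ by $s$ can only increase $e_i$, and $\mu/w_i\le\kappa e^\sigma\lambda_i^+$. This proves (10).

Now suppose $\alpha<1$. The step $2s$ was rejected, so (S2) implies that $\|s\|_x>\frac14$ or $4\|s\|_x^2>\alpha\delta^2$. In either case,
$$\min\{1,\|s\|_x^2\}\ge c\,\alpha\delta^2/(1+\Delta).$$
On the other hand, $s^Ty+s^TGs\le\max\{1,t\}\,\mu\alpha^2\delta^2$. Substituting both estimates into (10) and using (a) gives (c). ∎

## 4. Complexity

An iteration may reduce $F$ by an exponentially small amount, because $B$ may be far too large in the direction of $x_\mu$. We therefore measure only the decrease available at moderate cost in the norm of $B$. Define
$$\Phi(z)=F(z)+\frac{(z-x)^TB(z-x)}{2\Lambda\mu},\qquad \gamma=F(x)-\min_z\Phi(z),\qquad \Gamma=\min\{1,\gamma\}.$$
We write $\Gamma^+$ for the same quantity at $(x^+,B^+)$, with the same $\mu$.

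**Lemma 5.** *Let $K=\nabla^2\Phi(x)=(B+\Lambda W_\mu(x))/(\Lambda\mu)$. There is a vector $v$ with*
$$\Phi(x+v)=F(x)-\Gamma,\qquad v^TKv\le C\Gamma. \tag{11}$$
*Moreover, $\Gamma$ is within a constant factor of $\min\{1,\nabla F(x)^TK^{-1}\nabla F(x)\}$.*

*Proof.* The function $\Phi$ is self-concordant and decreases along the segment from $x$ to its minimizer. Let $x+v$ be the point where it has dropped by $\Gamma$. Then (S4) and (S3), applied to $\Phi$, give (11).

Put $a^2=\nabla F(x)^TK^{-1}\nabla F(x)$. Convexity gives $\Gamma\le-\nabla F(x)^Tv\le Ca\sqrt\Gamma$, which is the upper bound. For the lower bound, take a step of $K$-norm $\frac12\min\{1,a\}$ along $-K^{-1}\nabla F(x)$. By (S2), it reduces $\Phi$ by at least $\frac14\min\{1,a^2\}$. ∎

Fix $\rho\ge1$. A matrix $A\succ0$ is a *reference* for an iteration if
$$A\preceq\rho W_\mu(x^+),\qquad H\preceq\rho e^{3\sigma}A. \tag{12}$$
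References appear only in the analysis. From here on, constants may also depend on $\rho$. They do not depend on $\Lambda$ or $\tau$.

The next lemma is the main step. Part (a) says that $\Gamma$ can grow only through $\beta$. Part (b) says that, when $\beta$ is small, the shifted direction predicts a fixed share of $\Gamma$.

**Lemma 6.** *Let $\Lambda\ge2/\eta$, let $A$ be a reference, and let $\beta=b^T(B^++\Lambda A)^{-1}b$.*

*(a) $\Gamma^+\le(1+C\beta)(\gamma-\Delta/2)$.*

*(b) If $\Delta\le1$, then $\Gamma\le C(1+\Lambda\beta)\delta^2$.*

*Proof.* (a) Let $v$ be the vector of Lemma 5 at $(x^+,B^+)$. By the Cauchy–Schwarz inequality, (11) and (12),
$$(b^Tv)^2\le\beta\,v^T(B^++\Lambda A)v\le C_0\beta\Lambda\mu\,\Gamma^+$$
for a constant $C_0$.

Let $0\le\xi\le1$. Since $(B-bb^T)s=0$ and $B-bb^T\preceq B^+$,
$$(s+\xi v)^TB(s+\xi v)\le\xi^2v^TB^+v+2s^TBs+2\xi^2(b^Tv)^2.$$
Here $s^TBs\le\mu\alpha^2\delta^2\le\mu\Delta/\eta$. By convexity and (11),
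$$F(x^+)-F(x^++\xi v)-\frac{\xi^2v^TB^+v}{2\Lambda\mu}\ge\xi\Gamma^+.$$
Using $z=x^++\xi v$ in the definition of $\gamma$, we obtain
$$\gamma\ge\Delta-\frac{\Delta}{\eta\Lambda}+(\xi-C_0\beta\xi^2)\Gamma^+.$$
For $\xi=1/(1+2C_0\beta)$, the last coefficient is at least $1/(1+4C_0\beta)$. This proves (a).

(b) Now let $v$ be the vector of Lemma 5 at $(x,B)$. Since $\Delta\le1$, we have $\sigma\le C$. Thus $A$, $H$ and $G$ are all bounded above by $CW_\mu(x)$. Using $B^+\preceq B+H$ and (11), we get
$$(b^Tv)^2\le C\beta\Lambda\mu\Gamma,\qquad v^TGv\le C\mu\Gamma.$$
Since $Bd=\sqrt{d^TBd}\;b$, the shifted system gives
$$\mu\Gamma\le-\mu\nabla F(x)^Tv=d^T(B+G)v\le\sqrt\mu\,\delta\,\big((b^Tv)^2+v^TGv\big)^{1/2}.$$
Squaring and inserting the two estimates proves (b). ∎

**Lemma 7.** *There are constants $C_1,C_2$ and a value $\Lambda=C\log^2(1/\tau)$ such that every iteration with reference $A$ and $\Gamma^+>0$ satisfies*
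$$\log\frac{\Gamma}{\Gamma^+}+C_1\big(\Psi(B,A)-\Psi(B^+,A)\big)+C_2\Delta\ \ge\ \frac1{1+\Lambda}. \tag{13}$$
*Whether or not $\Gamma^+>0$, we have $\Psi(B^+,A)\le\Psi(B,A)+C(1+\Delta)$.*

*Proof.* We first note that
$$\log\frac{\Gamma}{\Gamma^+}\ge-\log(1+C\beta)+\frac{\Delta}{2\Gamma}-\frac\Delta2.$$
If $\gamma<1$, this follows from Lemma 6(a). If $\gamma\ge1$, it holds because $\Gamma=1\ge\Gamma^+$.

By Lemma 1 and (12), $h^TA^{-1}h\le\rho e^{3\sigma}$. Applying Lemma 4(a) separately for $\Delta\le1$ and $\Delta>1$ gives
$$\log\big(1+h^TA^{-1}h/\Lambda\big)\le C/\Lambda+C\Delta. \tag{14}$$

Choose $C_1$ so that $C_1\log(1+\frac45\beta)\ge\log(1+C\beta)+\log(1+\beta)$ for all $\beta\ge0$, and then choose $C_2$ large. By (6) and (14), the left side of (13) is at least
$$\underbrace{\log(1+\beta)+\frac{\Delta}{2\Gamma}+\Delta}_{R}+\frac{C_1\log t-C_3}{1+\Lambda} \tag{15}$$
for a constant $C_3$. If $C_1\log t\ge C_3+1$, then (13) follows.

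Otherwise $t\le C$, and we claim that $R\ge c\Lambda^{-1/2}$. This is clear if $\Delta>1$ or $\beta>\Lambda^{-1/2}$. In the remaining case, Lemma 4(c) gives $\alpha\ge c$, and Lemma 6(b) gives
$$\frac{\Delta}{\Gamma}\ge\frac{c\,\delta^2}{\Gamma}\ge\frac{c}{1+\Lambda\beta}\ge c\Lambda^{-1/2}.$$
Since $t\ge\tau$, expression (15) is therefore at least $c\Lambda^{-1/2}-C\log(1/\tau)/\Lambda$. This exceeds $1/(1+\Lambda)$ when $\Lambda$ is a sufficiently large multiple of $\log^2(1/\tau)$.

The last claim follows from (6), (14) and $t\ge\tau$. ∎

From now on, the constants in $O(\cdot)$ may also depend polynomially on $\log(1/\tau)$. The following theorem bounds the number of iterations by the distance that the references travel.

**Theorem 1.** *Assume (A1) and (A2). Let $A_0,\dots,A_{N-1}$ be references for the first $N$ iterations of Algorithm 3.1. Then*
$$N=O\Big(\operatorname{dist}(B_0,A_0)+\sum_{k=1}^{N-1}\operatorname{dist}(A_{k-1},A_k)+J(E+L)\Big).$$

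*Proof.* As in the proof of [4, Lemma 1], inequality (4) gives $B_k\preceq B_0+\sum_{j<k}h_jh_j^T$. By Lemmas 3 and 4,
$$\|B_k\|\le(1+k)\,e^{C(E+L)}\mu_0/D^2. \tag{16}$$
Every iteration starts with $\|\nabla F\|>1/D$. Lemmas 3(c) and 5 and (16) therefore give
$$0\le-\log\Gamma\le C(E+L)+\log N \tag{17}$$
at the start of each of the $N$ iterations.

Among these iterations, apply the last claim of Lemma 7 to the final one in each phase. Apply (13) to all the others, for which $\Gamma^+>0$. Now add the resulting inequalities.

- The logarithms telescope within each phase, and (17) bounds their sum in that phase.
- The decreases $\Delta$ sum to at most $CJE$, by Lemma 3(b).
- The differences of $\Psi$ sum to at most $\operatorname{dist}(B_0,A_0)+\sum_k\operatorname{dist}(A_{k-1},A_k)$, by Lemma 2.

Hence
$$\frac{N}{1+\Lambda}\le C\Big(\operatorname{dist}(B_0,A_0)+\sum_k\operatorname{dist}(A_{k-1},A_k)+J(E+L+\log N)\Big).$$
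The term $\log N$ is removed by the inequality $a\log N\le N/2+a\log(2a)$, together with $\log J\le CL$. ∎

We can now prove the main result.

**Theorem 2.** *Assume (A1) and (A2). For every $x_0\in\Omega$, every $B_0\succ0$ and every admissible choice of multipliers, Algorithm 3.1 returns $x\in\Omega$ with $f_0(x)\le f^*+\epsilon$ after*
$$O\big((n^2E+L)L/\theta\big)$$
*iterations. If $\theta=\nu^{-1/2}$ and $E_0\le1$, the number of iterations is*
$$O\big(\sqrt\nu\,(n+L)L\big).$$
*The same bounds hold for the total number of line-search trial points.*

*Proof.* By (S3), moving $x$ along a curve of length $\sigma$ moves $W_\mu(x)$ a distance of at most $2n\sigma$. Since $W_\mu=\nabla^2f_0+\mu\nabla^2p$, one reduction of $\mu$ moves it a distance of at most $n\log(1+\theta)$. All the reductions together contribute $O(nL)$.

For the first bound, take $A_k=W_\mu(x^+)$, which is a reference with $\rho=\kappa$. By (5) and Lemma 3(c), $\operatorname{dist}(B_0,A_0)\le Cn(E+L)$. By Lemma 4(a) and the Cauchy–Schwarz inequality,
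$$\sum_k\sigma_k\le C\big(\sqrt{NJE}+JE\big).$$
Theorem 1 now gives
$$N=O\big(n\sqrt{NJE}+nJE+nL+JL\big),$$
so $N=O(n^2JE+nL+JL)$. This holds for every initial run of $N$ iterations, so the algorithm terminates. The first bound follows from $J\le CL/\theta$.

For the second bound we have $E\le3$. By Lemmas 3(c) and 4(b), $W_\mu(x_\mu)$ is a reference throughout its phase, with $\rho\le C$. Two consecutive minimizers $x_\mu$ and $x_{\mu'}$ are joined by two segments through the iterate at which $\mu$ is reduced. By (S4), these segments have bounded length for $F_\mu$ and $F_{\mu'}$, respectively. The references therefore travel a total distance $O(nJ+nL)$, and Theorem 1 gives the result.

Finally, iteration $k$ uses $1+\log_2(1/\alpha_k)$ trial points. By Lemma 1,
$$\sum_k\log\max\{1,t_k\}\le N\log(1/\tau)+\log\det(B_0^{-1}B_N).$$
Lemma 4(c) and (16) thus bound the number of trial points by $O\big(N+JE+n(E+L+\log(1+N))\big)$. This is within both stated bounds. ∎

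Because $\tau$ enters only through its logarithm, damping can be omitted when the objective is strongly convex.

**Corollary 1.** *Assume in addition that $\nabla^2f_0\succeq\omega\mu_0D^{-2}I$ with $0<\omega\le1$. Then Algorithm 3.1 with the undamped BFGS update terminates in a number of iterations polynomial in $n$, $\nu$, $E_0$, $L$ and $\log(1/\omega)$.*

*Proof.* Run the damped method with $\tau=e^{-T}$, where $T\ge2$. By Theorem 2, $\log(1+N)\le C(E+L+\log T)$. By (16), every iteration then has
$$\frac{s^Ty}{s^TBs}\ge\omega\,e^{-C(E+L+\log T)}.$$
If $T$ is a sufficiently large multiple of $E+L+\log(1/\omega)$, this ratio exceeds $\tau$. Damping is then never active, so the two methods coincide. ∎

## 5. Structured problems

The dimension enters Theorem 1 mainly through the motion of the references. For two common classes of problems this motion is much smaller than in general.

### 5.1. Quadratic objectives and limited memory

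Suppose that $f_0$ is quadratic with Hessian $Q\succeq0$ and that $f_1,\dots,f_m$ are affine. The set $\mathcal C$ is arbitrary, so conic constraints are allowed. Assumption (A1) holds automatically. Let $\mu_{\min}$ be the last barrier parameter, which is known in advance, and put
$$\epsilon_0=\mu_{\min}/D^2,\qquad \mathcal D=\log\det(I+Q/\epsilon_0).$$
Lemma 3(c) gives $\mathcal D\le C\operatorname{rank}(Q)\,L$.

**Theorem 3.** *Assume (A2).*

*(a) For every $B_0\succ0$, Algorithm 3.1 takes $O\big(nL+(E+L)L/\theta\big)$ iterations.*

*(b) There is $M_0=O(1+\mathcal D)$ with the following property. If $B_0=\epsilon_0I$ and $B$ is reset to $B_0$ after every $M\ge M_0$ iterations, then the number of iterations is $O\big(\mathcal D+(E+L)L/\theta\big)$.*

*Proof.* Here $H=Q$. By (7) and (S2), the fixed matrix $A=Q+\epsilon_0I$ is a reference for every iteration, with $\rho=2$. Since $\operatorname{dist}(B_0,A)\le CnL$, Theorem 1 gives (a).

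In (b), inequality (5) gives $\operatorname{dist}(B_0,A)\le\mathcal D$. A reset therefore increases $\Psi$ by at most $\mathcal D$. At all times,
$$B\preceq B_0+MQ\preceq(M+1)W_\mu(x).$$
By Lemma 5, a reset multiplies $\Gamma$ by at most $CM$.

The resets thus add at most $(N/M)\big(C_1\mathcal D+\log(CM)\big)$ to the sum in the proof of Theorem 1. For a suitable $M_0=O(1+\mathcal D)$, this is at most half of $N/(1+\Lambda)$. The rest of that proof is unchanged. ∎

In part (b), each system is a shifted L-BFGS system with at most $M$ pairs $(s,\bar y)$. For bound constraints $G$ is diagonal, and the recursion of [4] solves each system in $O(M^2n)$ operations.

The linear dependence on $n$ in part (a) is necessary. Consider convex quadratics with $\|Q\|\le1$ and a minimizer in the unit ball. A deterministic method that sees only values and gradients needs $\Omega(n)$ evaluations in the worst case to reach accuracy $c/n^2$ [9]. Pose these problems on the box $[-2,2]^n$, with $x_0=0$, $\mu_0=2$ and $B_0=I$. Then $L=O(\log n)$ and $E_0\le1$, so Theorem 3(a) gives $O(n\log n)$ iterations.

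### 5.2. Entropy-type objectives

Suppose that $\mathcal C=\mathbb R^n$, the constraints are affine with $w_i(x)=b_i-a_i^Tx$, and
$$f_0(x)=q(x)+\sum_{i=1}^m\psi_i(w_i(x)),\qquad |\psi_i'''(u)|\le3\psi_i''(u)/u\quad(u>0),$$
where $q$ is a convex quadratic with Hessian $Q$. Examples of such $\psi_i$ are nonnegative multiples of $u\log u$, of $-\log u$, and of $u^a$ with $1\le a\le5$. The algorithm does not use this representation of $f_0$.

**Theorem 4.** *Under (A2), Algorithm 3.1 takes $O\big((nE+L)L/\theta\big)$ iterations on these problems. If $\theta=m^{-1/2}$ and $E_0\le1$, it takes $O\big(\sqrt m\,(\sqrt n+L)L\big)$ iterations.*

*Proof.* Apply the inequality $3a^2e+2e^3\le2(a^2+e^2)^{3/2}$ with $a^2=\psi_i''(u)/\mu$ and $e=1/u$. It shows that $\psi_i(u)/\mu-\log u$ is self-concordant, so (A1) holds.

We have
$$W_\mu=Q+\sum_i\omega_ia_ia_i^T,\qquad \omega_i=\psi_i''(w_i)+\mu/w_i^2.$$
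Along a curve, $|\dot\omega_i/\omega_i|\le3|\dot w_i/w_i|$. The numbers $\ell_i=\omega_ia_i^TW_\mu^{-1}a_i$ lie in $[0,1]$ and sum to at most $n$. Hence
$$\|W_\mu^{-1/2}\dot W_\mu W_\mu^{-1/2}\|_{\rm tr}\le3\sum_i\ell_i\,|\dot w_i/w_i|\le3\sqrt n\,\|\dot x\|_x.$$
We may therefore replace $2n\sigma$ by $3\sqrt n\,\sigma$ in the proof of Theorem 2. The two bounds become $O(nJE+nL+JL)$ and $O(\sqrt n\,J+nL+JL)$. Since $\Omega$ is a bounded polytope, $m>n$, and the theorem follows. ∎

For $m=O(n)$, the short-step method thus uses $\widetilde O(n)$ gradients in total. Up to logarithms, this is the cost of a single finite-difference Hessian.

## 6. Conclusion

Replacing the Hessian of the Lagrangian by a damped BFGS matrix preserves the polynomial complexity of the barrier method on every bounded self-concordant problem. No Wolfe condition, rescaling or accurate initial matrix is needed. For quadratic and entropy-type objectives with $O(n)$ linear constraints, the number of shifted systems is nearly linear in $n$.

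The constants in the proof are large, and we have not tried to optimize them. We do not know whether the factor $n^2$ in the general long-step bound can be reduced to $n$. Theorem 3(b) discards all stored pairs at once, and the rule that discards only the oldest pair remains to be analyzed. Infeasible starting points and rounding errors are also left for future work.
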